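# Adapting the $\mathcal H_\infty$ Level Without a Dissipation Constraint: The Worst-Case Safe Range Is Exponentially Small in the Plant Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving-horizon $\mathcal H_\infty$ control changes the attenuation level $\gamma$ online and protects stability with a dissipation constraint. In this paper, we ask how far $\gamma$ may move without that protection. We study the central state-feedback gains of discrete-time plants of order $n$, with a disturbance on every state and a regular linear-quadratic problem. Let $\gamma_*$ be the optimal level, fix $\gamma/\gamma_*>1$, and put $\rho=(\gamma+\gamma_*)/(\gamma-\gamma_*)$. In the worst case over plants, the range of levels around $\gamma$ whose gains can be stably interpolated has relative width $\rho^{-n/2}$, up to polynomial factors in $n$. For arbitrary switching, the width lies between $\rho^{-n}$ and $\rho^{-n/2}$, up to such factors. All levels above $(7n+4)\gamma_*$ can be switched freely, and linear growth in $n$ is necessary. Finally, we remove the dissipation constraint from the data-driven scheme of Li, Kolmanovsky and Chen. For suitable stiff plants and sufficiently accurate data, a disturbance forecast alternating between two exponentially close values then sustains a nonzero periodic orbit with no disturbance present.

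## 1. Introduction

A constrained system cannot always afford its best disturbance attenuation. Moving-horizon $\mathcal H_\infty$ control therefore recomputes a level $\gamma_t$ and a gain at every step [1,2]. Li, Kolmanovsky and Chen [3] developed a data-driven version, based on the matrix S-lemma [4], in which $\gamma_t$ responds to the state and to a forecast of the disturbance energy.

These schemes include a dissipation constraint that links each Lyapunov matrix to its predecessors, because re-optimization alone may lose the stability and attenuation guarantees. This raises a quantitative question. The gains are designed for the same plant and the same output, and a small revision of the forecast moves the level only slightly. *How much adaptation is safe without the dissipation constraint?*

We briefly review related work. Switching or interpolating stabilizing controllers can destroy stability, and special realizations or interpolation rules prevent this [5,6]. Scheduled designs for bounded actuators obtain stability by tying the controller parameter to the state [7,8]. The regulator of [9] recomputes a Riccati multiplier from the state and the remaining disturbance budget. The dependence of Riccati solutions on $\gamma$, including concavity, is studied in [10,11]. Perturbation results for $\mathcal H_\infty$ controllers and Riccati equations [12,13] depend on the individual plant. We know of no earlier plant-independent range of safe levels, and of no example showing how small such a range must be.

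Our contributions, under Assumption 1 below, are:

1. We give an explicit range of levels, depending only on $n$ and $\gamma/\gamma_*$, in which arbitrary switching among central gains preserves stability and nearly preserves attenuation (Theorem 1).
2. We show that the worst-case range decays exponentially in $n$ when $\gamma/\gamma_*$ is fixed. We determine the exponent exactly for interpolation and within a factor of two for switching (Theorems 2 and 3).
3. We show that the failure occurs in the optimization-based scheme of [3] once its dissipation constraint is removed. The example uses accurate data, inactive output constraints and a forecast that is not monotone (Theorem 4).

Section 2 states the problem. Sections 3 and 4 establish the safe and unsafe ranges, and Section 5 treats moving-horizon control. Section 6 gives an example and Section 7 concludes.

We write $\|x\|_M^2=x^*Mx$. The squared norm of a sequence is the sum of the squared norms of its terms. A matrix is Schur if its eigenvalues lie in the open unit disc.

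## 2. Problem Statement and Preliminaries

Consider the plant
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
with $x(t),w(t)\in\mathbb R^n$. We abbreviate $s=Ax+Bu$.

**Assumption 1.** The matrix $V=\begin{bmatrix}B\\D\end{bmatrix}$ has full column rank, and the linear-quadratic problem with stage cost $\|y\|^2$ has a stabilizing Riccati solution $P_0\succ0$.

This holds, for example, if $(A,B)$ is stabilizable and $[C\ D]$ has full column rank.

Let $\gamma_*>0$ be the infimum of the $\mathcal H_\infty$ norm from $w$ to $y$ over stabilizing state feedbacks. As in [3], we also describe a level by $\eta=\gamma^{-2}$. Put $\eta_*=\gamma_*^{-2}$ and
$$\theta(\eta)=\operatorname{artanh}\sqrt{\eta/\eta_*}=\tfrac12\ln\frac{\gamma+\gamma_*}{\gamma-\gamma_*}.$$
A pair $(P,K)$ with $P\succ0$ *certifies* the level $\eta$ if, for all $x,w$,
$$\|(A+BK)x+w\|_P^2+\|(C+DK)x\|^2\le\|x\|_P^2+\eta^{-1}\|w\|^2.\tag{2}$$
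For $\eta=0$, we set $w=0$ and omit the last term.

For $T\succ0$, define $\|(s,y)\|_{[T]}^2=\|s\|_{T^{-1}}^2+\|y\|^2$. Given $x$, this is minimized by $u=K[T]x$, where
$$R[T]=D^\top D+B^\top T^{-1}B,\qquad K[T]=-R[T]^{-1}(D^\top C+B^\top T^{-1}A).$$
Thus $\Pi[T]=V(u-K[T]x)$ is the $[T]$-orthogonal projection of $(s,y)$ onto the range of $V$.

**Lemma 1 [14,15].** A number $\eta\ge0$ satisfies $\eta<\eta_*$ if and only if there is $Q_\eta\succ\eta I$ with the following property. With $P_\eta=Q_\eta^{-1}$, $T_\eta=Q_\eta-\eta I$, $K_\eta=K[T_\eta]$, $A_\eta=A+BK_\eta$ and $C_\eta=C+DK_\eta$,
$$P_\eta=A_\eta^\top T_\eta^{-1}A_\eta+C_\eta^\top C_\eta,\qquad F_\eta:=Q_\eta A_\eta^\top T_\eta^{-1}\text{ is Schur}.\tag{3}$$
This solution is unique. The *central gain* $K_\eta$ is stabilizing and gives an $\mathcal H_\infty$ norm less than $\eta^{-1/2}$.

**Proof.** This is the discrete-time state-feedback $\mathcal H_\infty$ theorem [14,15]. The matrix $F_\eta^\top$ is similar to $(I-\eta P_\eta)^{-1}A_\eta$, the closed loop under the maximizing disturbance. $\blacksquare$

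With $R_\eta=R[T_\eta]$, completion of squares gives
$$\|(s,y)\|_{[T_\eta]}^2=\|x\|_{P_\eta}^2+\|u-K_\eta x\|_{R_\eta}^2.\tag{4}$$
For $T\succ0$ and $\Theta\succeq0$, we also have
$$\|s+\Theta^{1/2}d\|_{(T+\Theta)^{-1}}^2\le\|s\|_{T^{-1}}^2+\|d\|^2,\tag{5}$$
with equality at $d=\Theta^{1/2}T^{-1}s$. In particular, $(P_\eta,K_\eta)$ certifies $\eta$.

We can now state the problem. Given $\theta_0>0$, consider the gains $K_\eta$ with $|\theta(\eta)-\theta_0|\le\omega$. We seek the following two quantities, where "every plant" means every plant of order $n$ satisfying Assumption 1:

1. $\omega_n^{\rm sw}(\theta_0)$, the supremum of $\omega$ such that, for every plant, every switching sequence among these gains is asymptotically stabilizing;
2. $\omega_n^{\rm int}(\theta_0)$, the supremum of $\omega$ such that, for every plant, every convex combination of these gains is stabilizing.

For fixed $\theta_0$ and small $\omega$, the relative width of this range in $\gamma$ is comparable to $\omega$.

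## 3. Safe Adaptation of the $\mathcal H_\infty$ Level

We replace the Riccati solution by its tangent in $\eta$. This makes the relevant signals rational functions of the level, with at most $n$ poles. They are easy to bound at negative levels, and the maximum principle transfers the bound to positive levels.

Fix $\eta\in[0,\eta_*)$ and put $F=F_\eta$ and $G=G_\eta:=Q_\eta C_\eta^\top$. The definition of $K_\eta$ gives $FB+GD=0$. Together with (3), this yields
$$x=Fs+Gy\ \text{ for all }x,u,\qquad Q_\eta=FT_\eta F^\top+GG^\top.\tag{6}$$
Every bounded trajectory therefore satisfies
$$x(t)=\sum_{k\ge0}F^k\big(Gy(t+k)-Fw(t+k)\big).\tag{7}$$
Define
$$\Gamma=\sum_{k\ge0}F^kGG^\top (F^\top)^k,\qquad \Omega=\sum_{k\ge0}F^k(F^\top)^k,\qquad \mathcal K=\{L=L^\top:L\succeq FLF^\top\}.$$
The convex cone $\mathcal K$ consists of positive semidefinite matrices and contains $\Omega$. By (6), $T_\eta=\Gamma-\eta\Omega$. The next lemma is a quantitative discrete-time form of the concavity in [10,11].

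**Lemma 2.** The following hold:

(i) If $(P,K)$ certifies $\eta$, then $P\succeq P_\eta$.

(ii) For $\eta'\in[0,\eta_*)$, the matrix $\Xi=\Gamma-\eta'\Omega-T_{\eta'}$ belongs to $\mathcal K$, and
$$\Xi\preceq\frac{(\eta'-\eta)^2}{\eta_*-\eta'}\,\Omega.$$

(iii) $\Gamma\succeq Q_0$ and $\Gamma\succeq\eta_*\Omega$.

**Proof.** Call $(p,p^+,g)$ a *dual step* if $p^\top x=(p^+)^\top s+g^\top y$ for all $x,u$. Let $(Q^{-1},K)$ certify $\eta'$, and take $x=Qp$, $u=Kx$ and $w=\eta'p^+$. By (2),
$$\begin{aligned}\|p\|_Q^2&=2p^\top x-\|x\|_{Q^{-1}}^2\\&\le2(p^+)^\top(s+w)-\|s+w\|_{Q^{-1}}^2+2g^\top y-\|y\|^2-\eta'\|p^+\|^2\\&\le\|p^+\|_{Q-\eta'I}^2+\|g\|^2.\end{aligned}\tag{8}$$
By (6), $(p,F^\top p,G^\top p)$ is a dual step. Hence $Q\preceq F(Q-\eta'I)F^\top+GG^\top$, which says that $\Gamma-\eta'\Omega-(Q-\eta'I)\in\mathcal K$. Taking $\eta'=\eta$ proves (i). Taking $Q=Q_{\eta'}$ proves $\Xi\in\mathcal K$. Then $\eta'=0$ and $\eta'\uparrow\eta_*$ give (iii).

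For the upper bound, consider the linear space of square-summable sequences $\mathbf p=(p_t,g_t)_{t\ge0}$ for which every $(p_t,p_{t+1},g_t)$ is a dual step. Summing (8) gives
$$J_{\eta'}(\mathbf p):=\sum_t\big(\|g_t\|^2-\eta'\|p_t\|^2\big)\ge\|p_0\|_{T_{\eta'}}^2.$$
Equality holds when $p_{t+1}=F_{\eta'}^\top p_t$ and $g_t=G_{\eta'}^\top p_t$. In the limit, $J_{\eta_*}\ge0$, so $J_{\eta'}(\mathbf p)\ge(\eta_*-\eta')\sum_t\|p_t\|^2$.

Let $\mathbf p$ and $\mathbf p+\mathbf q$ be these minimizers for $\eta$ and $\eta'$, with the same $p_0$. By minimality, $\mathbf p$ and $\mathbf q$ are $J_\eta$-orthogonal. Therefore
$$\|p_0\|_{T_{\eta'}}^2=J_{\eta'}(\mathbf p)-2(\eta'-\eta)\sum_tp_t^\top q_t+J_{\eta'}(\mathbf q)\ge J_{\eta'}(\mathbf p)-\frac{(\eta'-\eta)^2}{\eta_*-\eta'}\sum_t\|p_t\|^2.$$
Finally, $J_{\eta'}(\mathbf p)=p_0^\top(\Gamma-\eta'\Omega)p_0$ and $\sum_t\|p_t\|^2=p_0^\top\Omega p_0$. $\blacksquare$

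Lemma 2 shows that $T_\eta$ is continuously differentiable with derivative $-\Omega$, and that $P_\eta\succeq P_0$. For any trajectory of (1) on $t=0,\dots,N$, put
$$\mathcal Y^2=\|y\|^2+\|x(N+1)\|_{P_0}^2.$$
Summing (4) and using (5) gives, for $\eta>0$,
$$\mathcal Y^2\le\|x(0)\|_{P_\eta}^2+\eta^{-1}\|w\|^2+\|u-K_\eta x\|_{R_\eta}^2.\tag{9}$$

Let $L\in\mathcal K$ with $L\preceq\Gamma$, and put $\Theta=L-FLF^\top$. For $\zeta\in\mathbb C$, define
$$T(\zeta)=\Gamma-\zeta L,\qquad S(\zeta)=FT(\zeta)F^\top+GG^\top=\Gamma-\zeta FLF^\top,$$
and the sequence
$$\pi(\zeta)=\big(s-T(\zeta)F^\top S(\zeta)^{-1}x,\ \ y-G^\top S(\zeta)^{-1}x\big).$$
For real $\zeta<1$, (6) shows that $\pi(\zeta)$ is the $[T(\zeta)]$-orthogonal projection of $(s,y)$ onto $\ker[F\ G]$. This kernel contains the range of $V$. Hence $\Pi[T(\zeta)]$ is the projection of $\pi(\zeta)$ onto that range.

The proof of the next lemma is the classical Bernstein–Walsh argument [16], applied in the level variable.

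**Lemma 3.** Suppose $w=\Theta^{1/2}d$ and $0<a<1$. Then, for $|\zeta|\le a^2$,
$$\|\pi(\zeta)\|_{[\Gamma]}\le(1+a)\Big(\frac{1+a}{1-a}\Big)^n\Big(\mathcal Y+\frac{\|d\|}a\Big).\tag{10}$$

**Proof.** First let $\zeta=-\nu<0$. Then $T=S+\nu\Theta$, $S\succeq\Gamma\succeq Q_0$ and $T\preceq(1+\nu)\Gamma$. Since $s(t)=x(t+1)-w(t)$, the Pythagorean theorem and (5) give
$$\begin{aligned}\|\pi_t\|_{[T]}^2&=\|s(t)\|_{T^{-1}}^2+\|y(t)\|^2-\|x(t)\|_{S^{-1}}^2\\&\le\|x(t+1)\|_{S^{-1}}^2-\|x(t)\|_{S^{-1}}^2+\|y(t)\|^2+\|d(t)\|^2/\nu.\end{aligned}$$
Summing over $t$, we obtain
$$\|\pi(-\nu)\|_{[\Gamma]}^2\le(1+\nu)(\mathcal Y^2+\|d\|^2/\nu).\tag{11}$$
If $\mathcal Y=\|d\|=0$, the rational function $\pi$ vanishes identically. Otherwise, let $\alpha_i^2$, with $\alpha_i\in[0,1]$, be the eigenvalues of $\Gamma^{-1}FLF^\top$, and define
$$g(\mu)=\frac{\mu\,\pi(\mu^2)}{(1+\mu)(\mathcal Y\mu+\|d\|)}\prod_{i=1}^n\frac{1-\alpha_i\mu}{1+\alpha_i\mu}.$$
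The product cancels the poles of $S(\mu^2)^{-1}$ in the right half-plane. By (11), $\|g\|_{[\Gamma]}\le1$ on the imaginary axis. Being rational, $g$ is then bounded at infinity, so $\|g\|_{[\Gamma]}\le1$ whenever $\operatorname{Re}\mu\ge0$. Taking $|\mu|=a$ gives (10) on the circle $|\zeta|=a^2$. The maximum principle gives it inside. $\blacksquare$

**Theorem 1.** Suppose

(a) Assumption 1 holds, $0\le\theta_1<\theta_2$, and
$$\kappa:=3\big(e^{(2n+1)\theta_2}-e^{(2n+1)\theta_1}\big)<1;$$

(b) $u(t)=K_{\eta_t}x(t)$, where the levels are arbitrary subject to $\theta(\eta_t)\in[\theta_1,\theta_2]$.

Let $\hat\gamma=\gamma_*\coth\theta_2$ and $\hat\eta=\hat\gamma^{-2}$. Then:

(i) For every $N$,
$$\sum_{t=0}^N\|y(t)\|^2+\|x(N+1)\|_{P_0}^2\le\Big(\frac{1+\kappa^2}{1-\kappa^2}\Big)^2\Big(\|x(0)\|_{P_{\hat\eta}}^2+\hat\gamma^2\sum_{t=0}^N\|w(t)\|^2\Big).$$

(ii) The origin is stable, and $x(t)\to0$ for every disturbance of finite energy.

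**Proof.** Put $h=1/(2n+1)$. By (a), $e^{(2n+1)(\theta_2-\theta_1)}<4/3$. Hence
$$\theta_2-\theta_1<h,\qquad e^{1+\theta_2-\theta_1}<e(4/3)^{1/3}<3.\tag{12}$$

Fix $\eta$ with $\theta=\theta(\eta)\in(\theta_1,\theta_2)$, and put $\varepsilon=\tanh\theta$. Use Lemma 3 at this level with $L=\eta_*\Omega$, so that $\Theta=\eta_*I$ and $d=\gamma_*w$. By Lemma 2, $T(\zeta)$ and $T_{\eta_*\zeta}$ have the same value and derivative at $\zeta=\varepsilon^2$.

At that point, $\pi=(s-A_\eta x,\,y-C_\eta x)=\Pi[T_\eta]$. Differentiate the identity
$$V^\top\operatorname{diag}(T(\zeta)^{-1},I)\big(\pi(\zeta)-\Pi[T(\zeta)]\big)=0$$
at $\zeta=\varepsilon^2$. It follows that $-V(\partial_\zeta K_{\eta_*\zeta})x$ is a $[T_\eta]$-orthogonal projection of $\pi'(\varepsilon^2)$. Since $T_\eta\succeq(1-\varepsilon^2)\Gamma$ and $d\zeta/d\theta=2\varepsilon(1-\varepsilon^2)$,
$$\|(\partial_\theta K)x\|_{R_\eta}\le2\varepsilon\sqrt{1-\varepsilon^2}\,\|\pi'(\varepsilon^2)\|_{[\Gamma]}.$$
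Take $a=\tanh(\theta+h)$, so that $\gamma_*/a\le\hat\gamma$ by (12). Cauchy's estimate on the disc of radius $a^2-\varepsilon^2\ge2\varepsilon(a-\varepsilon)$ gives
$$\begin{aligned}\|(\partial_\theta K)x\|_{R_\eta}&\le\frac{\sqrt{1-\varepsilon^2}\,(1+a)}{a-\varepsilon}\,e^{2n(\theta+h)}(\mathcal Y+\hat\gamma\|w\|)\\&=\frac{e^{(2n+1)(\theta+h)}}{\sinh h}(\mathcal Y+\hat\gamma\|w\|)\\&\le(2n+1)\,e^{1+(2n+1)\theta}(\mathcal Y+\hat\gamma\|w\|).\end{aligned}\tag{13}$$

Next, Lemma 2 at the level $\hat\eta$, with matrices $\hat\Gamma\succeq\eta_*\hat\Omega$, gives
$$T_\eta\preceq\hat\Gamma-\eta\hat\Omega\preceq\frac{\eta_*-\eta}{\eta_*-\hat\eta}T_{\hat\eta}=\frac{\cosh^2\theta_2}{\cosh^2\theta}T_{\hat\eta}.$$
Thus $R_{\hat\eta}\preceq e^{2(\theta_2-\theta_1)}R_\eta$. At each time,
$$\|u(t)-K_{\hat\eta}x(t)\|_{R_{\hat\eta}}\le\int_{\theta_1}^{\theta_2}\|(\partial_\theta K)x(t)\|_{R_{\hat\eta}}\,d\theta.$$
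Minkowski's inequality, (12) and (13) now yield $\|u-K_{\hat\eta}x\|_{R_{\hat\eta}}\le\kappa(\mathcal Y+\hat\gamma\|w\|)$.

Let $\mathcal Z^2=\|x(0)\|_{P_{\hat\eta}}^2+\hat\gamma^2\|w\|^2$. By (9), $\mathcal Y^2-\mathcal Z^2\le\kappa^2(\mathcal Y+\mathcal Z)^2$, which proves (i) and stability. If $w$ has finite energy, then $x$ is bounded and $y$ has finite energy. Convergence follows from (7). $\blacksquare$

Interpolation cancels the first-order variation of the gain. This permits a much larger range.

**Theorem 2.** For every $\theta_0>0$ there are $c>0$ and $n_0$ with the following property. Suppose

(a) Assumption 1 holds and $n\ge n_0$;

(b) $\bar K=\sum_i\lambda_iK_{\eta_i}$ is a convex combination with $|\theta(\eta_i)-\theta_0|\le\omega:=c\,n^{-3}e^{-n\theta_0}$.

Then $A+B\bar K$ is Schur.

**Proof.** We take $c\le1$ and $n$ large. Constants in $O(\cdot)$ depend only on $\theta_0$. Put $\varepsilon=\tanh\theta_0$ and $\zeta_i=\eta_i/\eta_*$, so that $|\zeta_i-\varepsilon^2|\le\omega$. Form $\Gamma,\Omega,\mathcal K$ at the mean level $\eta=\sum_i\lambda_i\eta_i$, and let $L_*=\eta_*\Omega\preceq\Gamma$. By Lemma 2,
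$$T_{\eta_i}=\Gamma-\zeta_iL_*-\Xi_i,\qquad\Xi_i\in\mathcal K,\qquad\Xi_i\preceq O(\omega^2)\Gamma.\tag{14}$$

Consider a trajectory with $u=\bar Kx$ and $w=0$, and put $\mathcal M=e^{2n\theta_0}\mathcal Y$. For $L,H\in\mathcal K$ with $L\preceq(\varepsilon^2+1/n)\Gamma$ and $H\preceq\Gamma$, define
$$\phi(\xi)=\Pi[T],\qquad T=\Gamma-L-\xi H,\qquad0\le\xi\le1/n.$$
These norms $\|\cdot\|_{[T]}$ are equivalent to $\|\cdot\|_{[\Gamma]}$ up to factors $O(1)$. Apply Lemma 3 to $(L+\xi H)/a^2$ with $\zeta=a^2=\varepsilon^2+2/n$ and $d=0$. Since $\Pi[T]$ is a projection of $\pi$, we get $\phi(\xi)=O(\mathcal M)$.

The vector $v=K[T]x$ is determined by the linear system
$$Tp-Bv=Ax,\qquad B^\top p+D^\top Dv=-D^\top Cx.$$
Only $n$ rows depend on $\xi$, and they do so affinely. By Cramer's rule, $\phi=f/q$ for polynomials of degree at most $n$, where $q$ is the determinant normalized by $q(0)=1$.

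For complex $\xi$, a solution of the homogeneous system satisfies $p^*(\operatorname{Re}T)p+\|Dv\|^2=0$. If $\operatorname{Re}T\succ0$, this forces $p=0$ and $Vv=0$, hence $v=0$. So $q$ has no zero in $|\xi|<(1-\varepsilon^2)/2$. Factoring $q$ shows that $q$ and $1/q$ are $O(1)$ on $[0,1/n]$.

Markov's inequality [17] gives $\max\|f'\|\le2n^3\max\|f\|$ on this interval for every polynomial of degree at most $n$. Applying it twice to $f$ and to $q$, we obtain
$$\phi'(\xi),\ \phi''(\xi)=O(n^6\mathcal M).\tag{15}$$

Use (15) first with $L=\zeta_iL_*$ and $H$ proportional to $\Xi_i$. By (14),
$$\Pi[T_{\eta_i}]-\Pi[\Gamma-\zeta_iL_*]=O(n^6\omega^2\mathcal M).$$
Use it next with $L=(\min_i\zeta_i)L_*$ and $H=L_*$. In the Taylor expansion about the mean of the $\zeta_i$, the linear terms cancel, so
$$\sum_i\lambda_i\Pi[\Gamma-\zeta_iL_*]-\Pi[T_\eta]=O(n^6\omega^2\mathcal M).$$
Since $u=\bar Kx$, we have $\sum_i\lambda_i\Pi[T_{\eta_i}]=0$. Therefore
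$$\|u-K_\eta x\|_{R_\eta}=\|\Pi[T_\eta]\|_{[T_\eta]}=O(c^2\mathcal Y).$$
Choose $c$ so that this is at most $\mathcal Y/2$. Then (9) bounds $\mathcal Y$ independently of $N$, and (7) gives $x(t)\to0$. $\blacksquare$

**Remark 1.** Neither theorem involves a condition number, a decay rate or the number of inputs. The gain bound in Theorem 1 is within a factor $(1+\kappa^2)/(1-\kappa^2)$ of the smallest $\gamma$ in the range.

## 4. Destabilizing Adaptation

We now show that exponential decay is unavoidable. We use plants with widely separated time scales, in which each state acts as a reflection for an indefinite inner product. Cascades of such factors are classical in $\mathcal H_\infty$ theory [18]. We arrange them to amplify a small change of level.

Choose unit vectors $b_j\in\mathbb R^2$ and signs $\chi_j=\pm1$ for $j=1,\dots,n$. Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j=\tau^j$. Let $\hat B$ have rows $\sqrt{\lambda_j}\,b_j^\top$, and let $d$ have entries $\sqrt{\lambda_j}\,\chi_j$. For $h>0$, put $E=(hdd^\top+h^2I)^{1/2}$ and consider
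$$\xi(t+1)=(I+h\Lambda)\xi(t)+\sqrt h\,\hat Bu(t)+Ew(t),\qquad y(t)=u(t).\tag{16}$$
This has the form (1) in the coordinates $x=E^{-1}\xi$.

On $\mathbb R^3$, let $\langle v,v'\rangle=v^\top Jv'$ with $J=\operatorname{diag}(1,1,-1)$. For $0<\eta<1$, put
$$v_j=(b_j,\chi_j\sqrt\eta),\qquad H_j=I-\frac{2v_jv_j^\top J}{\langle v_j,v_j\rangle}.$$
Let $M(\eta)$ be the leading $2\times2$ block of $H_n\cdots H_1$.

**Lemma 4.** Suppose $n$ is odd, $0<\eta_-<\eta_+<1$ and $\det(M(\eta_-)+M(\eta_+))>0$. Take $\tau$ sufficiently large and then $h$ sufficiently small. Then (16) satisfies Assumption 1, $\eta_*$ is as close to $1$ as desired, and the matrices $A_\pm=A_{\eta_\pm}$ satisfy
$$\det\big(I-\tfrac12(A_++A_-)\big)<0,\qquad\det(I-A_+A_-)<0.\tag{17}$$

**Proof.** For $y=u$ and invertible $A$, the Riccati equation (3) reads $AQA^\top=Q-\eta I+BB^\top$. It gives $K_\eta=-B^\top A^{-\top}Q^{-1}$ and $F_\eta=A^{-1}$, which is Schur here. In terms of $X_h=EQE$, the equation is
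$$\Lambda X_h+X_h\Lambda+h\Lambda X_h\Lambda=\hat B\hat B^\top-\eta(dd^\top+hI).$$
Its solution is unique and affine in $\eta$. As $h\to0$, it tends to the matrix $X(\eta)$ with entries
$$X_{ij}=\langle v_i,v_j\rangle\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad\text{and}\qquad X(\eta)\to\frac{1-\eta}2I\ \text{ as }\tau\to\infty.\tag{18}$$
Thus Assumption 1 holds. By Lemma 1, $\eta<\eta_*$ exactly when $X_h\succ\eta E^2$, so $\eta_*\to1$.

In the $\xi$ coordinates, the closed-loop matrix is $I+h\mathcal A(\eta)+o(h)$, where $\mathcal A(\eta)=\Lambda-\hat B\hat B^\top X(\eta)^{-1}$. Let $\bar{\mathcal A}$ be the mean of $\mathcal A(\eta_\pm)$. The matrices in (17) are $-h\bar{\mathcal A}+o(h)$ and $-2h\bar{\mathcal A}+o(h)$. As $n$ is odd, it suffices to prove $\det\bar{\mathcal A}>0$.

Let $\mathbf b$ have rows $b_j^\top$, and put $Z=\Lambda^{1/2}X\Lambda^{-1/2}$. Sylvester's determinant identity gives
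$$\det\bar{\mathcal A}=\det\Lambda\cdot\det\Big(\tfrac12\sum_\pm\big(I-\mathbf b^\top Z(\eta_\pm)^{-1}\mathbf b\big)\Big).$$
As $\tau\to\infty$, $Z$ tends to the lower triangular matrix $Z_\infty$ with entries $\langle v_i,v_j\rangle$ below the diagonal and $\frac12\langle v_j,v_j\rangle$ on it.

We finish with the usual formula for accumulating reflections [19]. For $z\in\mathbb R^3$, write $H_j\cdots H_1z=z-\sum_{i\le j}c_iv_i$. The coefficients satisfy
$$\tfrac12\langle v_j,v_j\rangle c_j+\sum_{i<j}\langle v_j,v_i\rangle c_i=\langle v_j,z\rangle.$$
Taking $z_3=0$ shows that $M(\eta)=I-\mathbf b^\top Z_\infty^{-1}\mathbf b$. Hence $\det\bar{\mathcal A}>0$ for large $\tau$. $\blacksquare$

**Theorem 3.** Suppose

(a) $n$ and $\ell\le n$ are odd positive integers, and $\theta_0>0$;

(b) $\omega:=(4/\ell)\,e^{-(n-2\ell)\theta_0}\le1/(3n)$.

Then there is a two-input plant of order $n$, with $A$ Schur and satisfying Assumption 1, and there are levels $\eta_-<\eta_+$ such that:

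(i) $|\theta(\eta_\pm)-\theta_0|<\omega$;

(ii) the mean of $K_{\eta_-}$ and $K_{\eta_+}$ gives an exponentially unstable closed loop;

(iii) alternating these gains at every step also gives an exponentially unstable closed loop.

**Proof.** Put $k=(n-\ell)/2$, $\varphi_0=\ell\theta_0$ and $\delta=\ell\omega\le1/3$. Condition (b) implies $n\theta_0\ge\ln12$, so $\omega<\theta_0/7$. Choose
$$\begin{aligned}b_j&=(1,0),&\chi_j&=(-1)^{k-j}&&(1\le j\le k),\\ b_j&=b:=(\tanh\varphi_0,\operatorname{sech}\varphi_0),&\chi_j&=(-1)^{j-k-1}&&(k<j\le k+\ell),\end{aligned}$$
and complete the list by $v_j=v_{n+1-j}$. With $n=2q+1$, the product $H_n\cdots H_1$ is then the reflection in the vector $H_1\cdots H_qv_{q+1}$.

Write $\eta=\tanh^2\vartheta$ and $\varphi=\ell\vartheta$. The vectors $\nu(\psi)=(b\cosh\psi,\sinh\psi)$ have $\langle\nu,\nu\rangle=1$, and reflection in $\nu(\psi')$ maps $\nu(\psi)$ to $-\nu(2\psi'-\psi)$. In the middle block, $v_j$ is proportional to $\nu(\chi_j\vartheta)$. The alternating signs therefore make $H_{k+1}\cdots H_qv_{q+1}$ proportional to $\nu(\varphi)$.

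For $j\le k$, the reflection $H_j$ fixes $z_2$ and acts by
$$(z_1+z_3,\ z_1-z_3)\mapsto-\big(e^{2\chi_j\vartheta}(z_1-z_3),\ e^{-2\chi_j\vartheta}(z_1+z_3)\big).$$
For $z=\nu(\varphi)$, we have $z_1\pm z_3=\sinh(\varphi_0\pm\varphi)/\cosh\varphi_0$. Applying $H_k,\dots,H_1$ gives $M(\eta)=I-2ff^\top$, where $f=((-1)^k\alpha,\beta)$ and
$$\alpha(\vartheta)=\frac{e^{2k\vartheta}\sinh(\varphi_0-\varphi)+e^{-2k\vartheta}\sinh(\varphi_0+\varphi)}{2\cosh\varphi_0},\qquad\beta(\vartheta)=\frac{\cosh\varphi}{\cosh\varphi_0}.$$
Since $\delta=4e^{\varphi_0-2k\theta_0}$ and $2k\omega\le1/3$,
$$\alpha(\theta_0-\omega)\ge2e^{-1/3}>1,\qquad\alpha(\theta_0+\omega)\le-2+\delta e^\delta/8<-1.$$
Hence there are $\theta_0-\omega<\vartheta_-<\vartheta_+<\theta_0+\omega$ with $\alpha(\vartheta_\pm)=\mp1$. Put $\eta_\pm=\tanh^2\vartheta_\pm$. Since $\beta(\vartheta_\pm)\ge e^{-\delta}$,
$$\det\tfrac12\big(M(\eta_-)+M(\eta_+)\big)=2\beta(\vartheta_-)\beta(\vartheta_+)-1\ge2e^{-2/3}-1>0.$$

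Now apply Lemma 4. Taking $\eta_*$ close to $1$ gives (i). By (17), both $\frac12(A_++A_-)$ and $A_+A_-$ have a real eigenvalue greater than $1$, which gives (ii) and (iii). Finally, the substitution $u=K_0x+u'$ makes the open-loop matrix Schur and leaves $\eta_*$, $P_\eta$ and $A_\eta$ unchanged. $\blacksquare$

**Corollary 1.** The following hold for plants satisfying Assumption 1:

(i) For each $\theta_0>0$ there are $c_1,c_2>0$ such that, for all large $n$,
$$c_1n^{-3}e^{-n\theta_0}\le\omega_n^{\rm int}(\theta_0)\le c_2e^{-n\theta_0},\qquad c_1n^{-1}e^{-2n\theta_0}\le\omega_n^{\rm sw}(\theta_0)\le c_2e^{-n\theta_0}.$$

(ii) Arbitrary switching among all levels $\gamma\ge(7n+4)\gamma_*$ is stabilizing. For every odd $n\ge7$, some plant of order $n$ is destabilized by alternating two levels greater than $n\gamma_*/9$.

**Proof.** Part (i) follows from Theorems 1–3 with $\ell=1$. For even $n$, append a decoupled state $x'(t+1)=w'(t)$ with output $\gamma_*x'/2$. This leaves $\gamma_*$ unchanged and adds a zero column to each gain.

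For (ii), we have $(2n+1)\operatorname{artanh}\frac1{7n+4}<\ln\frac43$, so Theorem 1 applies with $\theta_1=0$. For the second claim, take $\theta_0=8/n$ and let $\ell$ be a power of $3$ in $[n/20,3n/20]$. Then $\omega\le80e^{-5.6}/n<1/(3n)$, and the levels of Theorem 3 satisfy $\gamma/\gamma_*=\coth\theta>n/9$. $\blacksquare$

**Remark 2.** Since $\rho=e^{2\theta_0}$, part (i) gives the rates in the abstract. The exponent for interpolation is exact, but we have not determined the exact exponent for switching. The plants in Theorem 3 are stiff. They limit what can be guaranteed from $n$ and $\gamma/\gamma_*$ alone, and a particular plant may tolerate much more.

## 5. Moving-Horizon Control

So far we have prescribed the levels. We now let the online optimization of [3] choose them.

Let $\Sigma\ni(A,B)$ be the set of models consistent with the offline data. Let the constraints be $e_v^\top(C_2x+D_2u)\le y_{v,\max}$, with $y_{v,\max}>0$. For fixed $r>0$, let $\mathcal C$ be the set of triples $(\eta,Q,Y)$ with $\eta>0$ and $Q\succ0$ such that $P=Q^{-1}$ and $K=YQ^{-1}$ satisfy (2) for every model in $\Sigma$, and
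$$r\,e_v^\top(C_2+D_2K)Q(C_2+D_2K)^\top e_v\le y_{v,\max}^2\quad\text{for all }v.\tag{19}$$
In [3], these conditions are written as linear matrix inequalities, with (2) strict. We use the non-strict form so that optima are attained. Given an energy forecast $\sigma_t$, the scheme without the dissipation constraint solves
$$\max\ \eta\quad\text{s.t.}\quad(\eta,Q,Y)\in\mathcal C,\qquad\|x(t)\|_{Q^{-1}}^2+\sigma_t/\eta\le r,\tag{20}$$
and applies $u(t)=YQ^{-1}x(t)$.

Let $\bar\eta$ be the supremum of $\eta$ over $\mathcal C$. Let $W(x,\eta)$ be the minimum of $\|x\|_{Q^{-1}}^2$ over the triples in $\mathcal C$ with level $\eta$.

**Lemma 5.** Under Assumption 1, the following hold:

(i) Every triple in $\mathcal C$ with $\eta<\eta_*$ satisfies $\|x\|_{P_\eta}^2+\|(K-K_\eta)x\|_{R_\eta}^2\le\|x\|_P^2$.

(ii) The set $\mathcal C$ and the function $W$ are convex.

(iii) If (19) is redundant and $D$ has full column rank, then all minimizers defining $W(x,\eta)$ give the same input $U(x,\eta)=Kx$. The map $U$ is continuous on $\mathbb R^n\times(0,\bar\eta)$.

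**Proof.** For (i), use Lemma 2(i) to replace $P$ by $P_\eta$ on the left of (2). Then maximize over $w$ using (5), and apply (4).

In $\mathcal C$ we have $\eta I\preceq Q\preceq Q_0$, and (2) bounds $K$ because $V$ has full column rank. Thus $\mathcal C$ is compact over compact ranges of $\eta>0$.

Let $(\eta,Q,Y)$ be the midpoint of two triples $(\eta_i,Q_i,Y_i)\in\mathcal C$. Given $x,w$, put $x_i=Q_iQ^{-1}x$, $w_i=(\eta_i/\eta)w$ and $y_i=(C+DK_i)x_i$. The means of $x_i$, $K_ix_i$ and $w_i$ are $x$, $Kx$ and $w$. Average the two inequalities (2) and use the joint convexity of $z^\top Q^{-1}z$. This proves (2) for the midpoint, with the extra term
$$\|Zx\|^2,\qquad Zx:=(y_1-y_2)/2,$$
on the left. Condition (19) is convex by a Schur complement, so (ii) follows.

For (iii), let both triples be minimizers at $(x,\eta)$. Their midpoint is also a minimizer. The pair $(x_1,x_2)$ uniquely minimizes $\frac12\sum_i\|x_i\|_{Q_i^{-1}}^2$ among pairs with mean $x$, with value $\|x\|_P^2$. The pair $(x,x)$ has the same value, so $x_1=x_2=x$ and $Zx=D(K_1-K_2)x/2$.

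For small $c>0$, the pair $(P-cZ^\top Z,K)$ still satisfies (2) on $\Sigma$. Minimality forces $Zx=0$, hence $K_1x=K_2x$. Finally, the finite convex function $W$ is continuous on $\mathbb R^n\times(0,\bar\eta)$. Compactness and uniqueness then imply continuity of $U$. $\blacksquare$

**Remark 3.** Suppose the data are exact, so that $\Sigma=\{(A,B)\}$. Suppose also that the optimal level satisfies $\eta_t<\eta_*$ and that its central solution satisfies (19) strictly. An optimizer of (20) must have $\|x(t)\|_P=\|x(t)\|_{P_{\eta_t}}$, since otherwise the central solution at a slightly larger $\eta$ would be feasible. By Lemma 5(i), $u(t)=K_{\eta_t}x(t)$. In this regime, Theorem 1 guarantees stability and attenuation without the dissipation constraint, as long as the levels stay in its range.

**Theorem 4.** Suppose conditions (a) and (b) of Theorem 3 hold. Its plant can be chosen, together with a neighborhood $\mathcal N$ of $(A,B)$, to have the following property. For every $\Sigma$ with $(A,B)\in\Sigma\subset\mathcal N$ and all positive constraint bounds, there are $r>0$, $x(0)\ne0$ and positive forecasts with $\sigma_{t+2}=\sigma_t$ such that, for $w\equiv0$:

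(i) Problem (20) is feasible at all times, and its optimal levels satisfy $|\theta(\eta_t)-\theta_0|<\omega$.

(ii) For every choice of optimizers, $x(t+2)=x(t)$ for all $t$, and $\sum_t\|y(t)\|^2=\infty$.

(iii) For $\ell=1$ and fixed $\theta_0$, the forecasts satisfy $\sigma_1/\sigma_0=1+O(e^{-n\theta_0})$ as $n\to\infty$.

**Proof.** We keep $\vartheta_\pm$ and $\eta_\pm$ from the proof of Theorem 3. We choose $\tau$, then $h$, then $\mathcal N$, and we omit (19) until the end. Fix a compact interval $\mathcal I\subset(0,1)$ containing $[\eta_-,\eta_+]$ in its interior. We may assume $\mathcal I\subset(0,\eta_*)$.

For $\eta\in\mathcal I$, Lemma 1 and the strict bounded real lemma [15] give a strict solution of (2) with gain $K_\eta$. Convex combinations with $P_\eta$ give strict solutions arbitrarily close to $P_\eta$. These remain valid for nearby models and levels. By compactness and Lemma 5(i),
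$$W(x,\eta)\to\|x\|_{P_\eta}^2,\qquad U(x,\eta)\to K_\eta x\tag{21}$$
as $\mathcal N$ shrinks, uniformly for $\|x\|=1$, $\eta\in\mathcal I$ and $\Sigma\subset\mathcal N$.

We first find the orbit. Let $\Phi_\eta(x)=Ax+BU(x,\eta)$, and consider the continuous family of homogeneous maps
$$x\mapsto x-\Phi_\eta(\Phi_{\eta_-}(x)),\qquad\eta\in[\eta_-,\eta_+].$$
At $\eta_-$, the map is close to $I-A_-^2$, whose determinant is positive because $A_-$ is Schur. At $\eta_+$, it is close to $I-A_+A_-$, whose determinant is negative by (17). The Brouwer degrees on the unit ball are therefore $+1$ and $-1$. So the map vanishes on the unit sphere for some $\eta=\eta'$.

This gives a nonzero orbit with $x(t+1)=\Phi_{\eta_t}(x(t))$ and $x(t+2)=x(t)$, where $\eta_t=\eta_-$ for even $t$ and $\eta_t=\eta'$ for odd $t$. Scale it so that $2\|Ex(0)\|^2=1$. In the $\xi$ coordinates, $A_-=I+O(h)$. By (18) and (21), we can therefore make $W(x(t),\eta)$ uniformly as close to $1/(1-\eta)$ on $\mathcal I$ as we wish.

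We next make (20) select these levels. Since $\omega<\theta_0/7$, we have $\vartheta_+<\sqrt2\,\vartheta_-$. Comparing power series gives $\cosh(\sqrt2\,\vartheta)\le\cosh^2\vartheta$. Hence $r=\cosh\vartheta_+\cosh^2\vartheta_-$ satisfies
$$\frac1{1-\eta}<r<\frac1{(1-\eta)^2}\qquad\text{on }[\eta_-,\eta_+].\tag{22}$$
Set $\sigma_t=\eta_t\big(r-W(x(t),\eta_t)\big)$, which is positive by (22). The convex function
$$f_t(\eta)=W(x(t),\eta)+\sigma_t/\eta$$
equals $r$ at $\eta_t$. If $W$ is replaced by $1/(1-\eta)$ throughout, its derivative at $\eta_t$ is $\big((1-\eta_t)^{-2}-r\big)/\eta_t$. By (22), this is bounded below by a positive constant. For a sufficiently close approximation, $f_t<r$ at some point to the left of $\eta_t$, so convexity gives $f_t>r$ to the right of $\eta_t$.

Thus the optimal level of (20) is $\eta_t$, and every optimizer attains $W(x(t),\eta_t)$. By Lemma 5(iii), the closed loop follows the periodic orbit. The periodic output is nonzero by (7). This proves (i) and (ii).

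For (iii), make the approximation error at most $\omega$. Both forecasts then equal $\sinh^2\theta_0\,(\cosh\theta_0-1)+O(\omega)$.

Finally, multiply $x(0)$ by $c$ and $(r,\sigma_t)$ by $c^2$. This preserves all the conclusions. We have $Q\preceq Q_0$, $D=I$ and $\|(C+DK)x\|\le\|x\|_P$, so the left side of (19) is at most a fixed multiple of $r$. For small $c$, (19) is therefore redundant. $\blacksquare$

**Remark 4.** Data with full-rank regressors and a sufficiently small noise bound give $\Sigma\subset\mathcal N$. In Theorem 4, the forecasts are valid energy bounds, the problem is always feasible, and the levels $\gamma_t$ are bounded. These are the online hypotheses in the first part of [3, Theorem 2], so the dissipation constraint cannot be dropped there. The example does not address monotone forecasts $\sigma_{t+1}\le\sigma_t-\|w(t)\|^2$. Under those, the previous solution stays feasible and the levels cannot alternate.

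## 6. Numerical Example

The mechanism can be checked by hand with three states. In Lemma 4, take
$$b_1=b_3=(1,0),\qquad b_2=(0.8,0.6),\qquad\chi_1=\chi_2=\chi_3=1,$$
with $\eta_-=0.5$ and $\eta_+=0.8$. In exact arithmetic,
$$M(\eta_-)=\begin{bmatrix}0.36&0.96\\0.96&-0.44\end{bmatrix},\qquad M(\eta_+)=\begin{bmatrix}-5.4&-4.8\\-4.8&-2.6\end{bmatrix}.$$
Their determinants are $-1.08$ and $-9$, consistent with the stability of each third-order loop. The determinant of their mean is $0.144>0$. For large $\tau$ and then small $h$, the central gains at $\gamma\approx1.41\gamma_*$ and $\gamma\approx1.12\gamma_*$ therefore give an unstable loop when averaged or alternated.

To see the effect of the order, take $\gamma=2\gamma_*$, so that $\rho=3$. Theorem 3 with $n=41$ and $\ell=1$ gives $\omega=4\cdot3^{-19.5}<2\times10^{-9}$. Some plant of order $41$ is then destabilized by alternating two levels that both lie within a relative distance $3\times10^{-9}$ of $2\gamma_*$.

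## 7. Conclusions

We quantified how far the $\mathcal H_\infty$ level can be adapted without a dissipation constraint. Under Assumption 1, the central gains always admit a safe range that depends only on $n$ and $\gamma/\gamma_*$. At a fixed ratio $\gamma/\gamma_*$, the worst-case range is exponentially small in $n$, and we found its exact exponent for interpolation. For suitable stiff plants, exponentially small revisions of the forecast prevent convergence of the data-driven moving-horizon scheme once the constraint is removed. The exact exponent for arbitrary switching remains open, as do safe ranges under active output constraints or noisy data.
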